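# A terminal layer condition for strong solutions in the optimal control of parabolic equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal control of a semilinear parabolic equation with a scalar distributed control, box constraints and finitely many integral constraints. The cost and the constraints may depend on the *gradient* of the final state. In this class, the two conditions by which Bayen and Silva characterized strong quadratic growth no longer imply local optimality. We identify the missing condition, an inequality for the heat equation on the whole space or on a half-space with data frozen at the final time. The three conditions together characterize strong quadratic growth and determine the best growth constant. Besides standard smoothness, we assume normality, bounded adjoint states, and continuity of the Hessians of the final integrands in the gradient variable. At points where these Hessians can contribute a negative term, we also assume continuity of the data and of the nominal solution at the final time, and nondegeneracy of the active set. In dimension one such points must be interior. The Hamiltonian need not be convex and the multipliers need not be unique. Without gradient dependence only normality remains, and the result settles two problems left open by Bayen and Silva.

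**Key words.** optimal control, semilinear parabolic equations, strong solutions, quadratic growth, concentration

**AMS subject classifications.** 49K20, 35K58, 35Q93

## 1. Introduction

The outcome of a diffusion process is often measured through the gradient of the final state, for instance by a Dirichlet or Ginzburg–Landau energy. If such a quantity is maximized, bounded from below or prescribed, it can enter the Lagrangian with a negative sign. We ask when a control of such a problem is a *strong local solution with quadratic growth*: the cost must increase at least like the squared $L^2$ distance of the controls, among all feasible controls whose states are uniformly close to the nominal state.

For final functionals that do not involve the gradient, this question was studied by Bayen and Silva [4], following the elliptic case [3]. Under box constraints, they proved that strong quadratic growth is equivalent to quadratic growth of the Hamiltonian together with coercivity of the second variation on the critical cone [4, Theorem 3.5]. With final constraints, their characterizations rely on [13]. They require a quadratic Hamiltonian, and either a strict complementarity condition or a qualification that makes the multiplier unique. For general Hamiltonians, [4, section 3.3] poses two problems: to remove a Legendre form assumption from the sufficient condition, and to prove the necessary condition with Pontryagin multipliers. Further second order conditions for parabolic problems are given in [6, 7, 8]. Wachsmuth [14] treats nonunique Lagrange multipliers for twice differentiable problems, with sufficiency based on an extended cone or a Legendre property.

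The analysis in [4] uses the compactness of the linearized control-to-state map. The linearization of $u\mapsto\nabla y(T)$ is bounded in $L^2$, but in general it is not compact. A perturbation of size one on a cylinder of radius $\rho$ and height $\rho^2$ ending at time $T$ changes $\nabla y(T)$ by about $\rho$ on a set of volume $\rho^d$. Its quadratic effect on the final cost has order $\rho^{d+2}$, the same as its effect on the Hamiltonian. Neither Pontryagin's principle nor the second variation accounts for this competition.

We describe it by a *terminal layer condition*. Theorem 3.3 shows that this condition is necessary, for the same multiplier that satisfies Pontryagin's principle and the second order inequality. Theorem 3.4 shows that the strict forms of the three conditions characterize strong quadratic growth. Both theorems need the regularity assumptions (A1)–(A3) below. The second also needs the nondegeneracy assumption (A4) and normality. Assumptions (A2)–(A4) hold automatically in the setting of [4], so we obtain answers to both problems posed there. Example 3.7 shows that the new condition does not follow from the other two, and that it is strictly weaker than its natural pointwise counterpart. We know of no earlier occurrence of this condition.

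Several ideas are borrowed. The new condition is analogous to quasiconvexity at the boundary [2], and the plan of localizing it to prove sufficiency follows Grabovsky and Mengesha [9]. The separation of large and small perturbations comes from [3, 4, 12]. Second order conditions with Pontryagin multipliers are known for ordinary differential equations [1, 5, 12], and our use of separation and Brouwer's theorem is classical in that theory. The density of radial critical directions is the property exploited in [14].

Section 2 collects estimates for the heat equation. Section 3 states and discusses the results. Section 4 contains the expansions and the analysis of the terminal layer, and section 5 completes the proofs.

## 2. Preliminaries

Let $\Omega\subset\mathbb R^d$ be a bounded open set with smooth boundary, and let $Q=(0,T)\times\Omega$ and $Q^\tau=(T-\tau,T)\times\Omega$. We write $\|\cdot\|_m$ for $L^m$ norms and $\|\cdot\|$ for $L^2$ norms. All parabolic equations carry homogeneous Dirichlet conditions. Set
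$$\mathcal V^m=L^m(0,T;W^{2,m}\cap W^{1,m}_0(\Omega))\cap W^{1,m}(0,T;L^m(\Omega)),\qquad 2\le m<\infty .$$
For $c\in L^\infty(Q)$, the solution of $\partial_tz-\Delta z+cz=f$, $z(0)=0$, satisfies
$$\|z\|_{\mathcal V^m}\le C\|f\|_m, \tag{2.1}$$
where $C$ depends on $c$ only through a bound for $\|c\|_\infty$ [11, Theorem IV.9.1]. For $m>d+2$, the $\mathcal V^m$ norm controls a Hölder norm of $z$ and $\nabla z$ on $\overline Q$ [11, Lemma II.3.3]. The map $z\mapsto(z,z(T))$ is compact from $\mathcal V^2$ to $L^2(Q)\times L^2(\Omega)$.

Let $\zeta[f]$ be the solution for $c=0$, and put $\mathcal Tf=\nabla\zeta[f](T)$. Testing the equation with $-\Delta\zeta$ gives $\|\nabla\zeta(t)\|^2\le\frac12\|f\|^2$ and $\|\Delta\zeta\|\le\|f\|$. Together with Duhamel's formula, this shows that if $f$ vanishes outside $Q^\tau$, then
$$\|\mathcal Tf\|^2\le\tfrac12\|f\|^2,\quad \|\Delta\zeta\|\le\|f\|,\quad \|\nabla\zeta\|\le\sqrt\tau\,\|f\|,\quad \|\zeta\|\le\tau\|f\|. \tag{2.2}$$
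The same estimates hold on $\mathbb R^d$ and on half-spaces, where moreover $\|D^2\zeta\|=\|\Delta\zeta\|$.

**Lemma 2.1.** (i) *For $\tau>0$, the map $f\mapsto\mathcal T(1_{Q\setminus Q^\tau}f)$ is compact on $L^2(Q)$.*

(ii) *If $f$ vanishes outside $(T-\tau,T)\times A$, then the $L^2$ norm of $\mathcal Tf$ on $\{\operatorname{dist}(\cdot,A)\ge\delta\}$ is at most $C_\delta\sqrt\tau\|f\|$.*

*Proof.* Part (i) holds because $e^{\tau\Delta}:L^2\to H^1_0$ is compact. For (ii), take a cutoff $\chi$ equal to $1$ on $A$ and to $0$ at distance $\ge\delta/2$ from $A$. Then $(1-\chi)\zeta$ solves the heat equation with source $2\nabla\chi\cdot\nabla\zeta+\zeta\Delta\chi$. Apply (2.2). ∎

For $x\in\Omega$ let $\Omega_x=\mathbb R^d$. For $x\in\partial\Omega$ let $\Omega_x=\{\eta:\eta\cdot\mathbf n(x)<0\}$, where $\mathbf n$ is the outer normal. Put $Q_x=(0,\infty)\times\Omega_x$, and let $\mathcal D_x$ be the space of bounded measurable functions on $Q_x$ with bounded support. Using the Dirichlet heat semigroup of $\Omega_x$, define
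$$\mathcal T_xf=\int_0^\infty\nabla e^{s\Delta}f(s)\,ds,\qquad f\in\mathcal D_x .$$
This is the analogue of $\mathcal T$ on $\Omega_x$, with $s$ the time remaining until $T$. Let $\mathcal H_x$ be the closed subspace of those $h\in L^2(Q_x)$ that solve the heat equation, in the sense that $h(s+s')=e^{s'\Delta}h(s)$ for $s,s'>0$. Let $\Pi_x$ be the orthogonal projection onto $\mathcal H_x$.

**Lemma 2.2.** *Let $f,g\in\mathcal D_x$ and let $M$ be a symmetric matrix.*

(i) *$\|\mathcal T_xf\|^2=\frac12\|\Pi_xf\|^2$. In particular, $\mathcal T_x$ extends to $L^2(Q_x)$.*

(ii) *$\left|\int_{\Omega_x}M\mathcal T_xf\cdot\mathcal T_xg\right|\le C|M|\,\|f\|_4\|g\|_{4/3}$, and $\|\Pi_xf\|_4\le C\|f\|_4$.*

(iii) *If $x\in\Omega$ and the least eigenvalue of $M$ is $-\mu<0$, then $\inf_{\|f\|=1}\int M\mathcal T_xf\cdot\mathcal T_xf=-\mu/2$.*

*Proof.* Odd reflection reduces (i) to $\mathbb R^d$. There the Fourier transform of $\mathcal T_xf$ is $i\kappa\int_0^\infty e^{-s|\kappa|^2}\hat f(s,\kappa)\,ds$. The function $s\mapsto\sqrt2|\kappa|e^{-s|\kappa|^2}$ is a unit vector of $L^2(0,\infty)$, and $h\in\mathcal H_x$ exactly when $\hat h(\cdot,\kappa)$ is a multiple of it for a.e. $\kappa$. This proves (i) and the lower bound in (iii). That bound is approached by elements of $\mathcal H_x$ whose spectrum concentrates near $\pm e$, where $e$ is an eigenvector for $-\mu$. By density it is also approached in $\mathcal D_x$.

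For (ii), the heat kernel and reflection give $\|D^2e^{s\Delta}\|_{L^m\to L^m}\le C/s$. Integrating by parts so that both derivatives fall on the factor with the larger time, we get
$$\Big|\int_{\Omega_x} M\nabla e^{s\Delta}f(s)\cdot\nabla e^{s'\Delta}g(s')\Big|\le\frac{C|M|}{s+s'}\|f(s)\|_4\|g(s')\|_{4/3}.$$
The kernel $1/(s+s')$ defines a bounded operator on $L^4(0,\infty)$, by Hilbert's inequality [10, Chapter IX]. This gives the first estimate. The second follows by duality from $\int g\,\Pi_xf=2\int\mathcal T_xf\cdot\mathcal T_xg$. ∎

## 3. The optimal control problem and main results

Let $a,b\in L^\infty(Q)$ with $\operatorname{ess\,inf}(b-a)>0$, and let $\mathcal K_0=\{u\in L^\infty(Q):a\le u\le b\}$. For $u\in\mathcal K_0$, the state $y=y[u]$ solves
$$\partial_ty-\Delta y+\varphi(t,x,y,u)=0\ \text{ in }Q,\qquad y(0)=y_0 .$$
For $i=0,\dots,n$ put
$$J_i(u)=\int_Q\ell_i(t,x,y,u)+\int_\Omega\Phi_i\big(x,y(T),\nabla y(T)\big).$$
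Given a partition $\{1,\dots,n\}=\mathcal E\cup\mathcal I$, where $n=0$ is allowed, we consider
$$\min_{u\in\mathcal K_0}J_0(u)\quad\text{subject to}\quad J_i(u)=0\ (i\in\mathcal E),\qquad J_i(u)\le0\ (i\in\mathcal I). \tag{CP}$$

**(A1)** The functions $\varphi$, $\ell_i$ and $\Phi_i=\Phi_i(x,y,q)$ are measurable, and of class $C^2$ in $(y,u)$, respectively $(y,q)$. On bounded sets of these variables, their first and second derivatives are bounded and have a modulus of continuity independent of $(t,x)$. The functions $y_0$ and $\varphi(\cdot,0,0)$ are bounded, and $\ell_i(\cdot,0,0)$ and $\Phi_i(\cdot,0,0)$ are integrable. Finally, $y\,\varphi(t,x,y,u)\ge-c(1+y^2)$ for $u\in[a(t,x),b(t,x)]$.

This covers the smoothness assumptions of [4], with the usual sign condition excluding blow-up. Truncation and comparison with $\pm Ce^{Ct}$ give a unique bounded weak solution, with a bound independent of $u\in\mathcal K_0$. Since $ty\in\mathcal V^m$ for all $m$, both $y$ and $\nabla y$ are continuous on $(0,T]\times\overline\Omega$. By (2.1),
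$$\|y[u]-y[u']\|_{\mathcal V^m}\le C_m\|u-u'\|_m\qquad(u,u'\in\mathcal K_0). \tag{3.1}$$
Hence $L^1$ convergence in $\mathcal K_0$ implies uniform convergence of the states and convergence of each $J_i$. By the Arzelà–Ascoli theorem, $\|y[u_k]-y[u]\|_\infty\to0$ also implies $\|\nabla(y[u_k]-y[u])\|_\infty\to0$.

Fix a feasible control $\bar u$ with state $\bar y$.

**Definition 3.1.** Let $\alpha\ge0$. We say that $\bar u$ has *strong $\alpha$-growth* if, for some $\varepsilon>0$,
$$J_0(u)\ge J_0(\bar u)+\tfrac\alpha2\|u-\bar u\|^2$$
for all feasible $u$ with $\|y[u]-\bar y\|_\infty\le\varepsilon$. Replacing this restriction by $\|u-\bar u\|_1\le\varepsilon$ or by $\|u-\bar u\|_\infty\le\varepsilon$ defines *$L^1$* and *weak* $\alpha$-growth. For $\alpha=0$ we speak of a *local solution* of the corresponding type, and for $\alpha>0$ of *quadratic growth*.

### 3.1. The three conditions

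A bar denotes evaluation along $(\bar y,\bar u)$, or along $(\bar y(T),\nabla\bar y(T))$. We write $\delta u=u-\bar u$ and $\delta\psi(u)=\psi(t,x,\bar y,u)-\bar\psi$.

**(A2)** For each $i$, the distribution $p_i^T=\bar\Phi_{i,y}-\operatorname{div}\bar\Phi_{i,q}$ belongs to $L^\infty(\Omega)$, and $M_i=\bar\Phi_{i,qq}$ is continuous on $\overline\Omega$.

The adjoint state $p_i$ is the weak solution of
$$-\partial_tp_i-\Delta p_i+\bar\varphi_yp_i=\bar\ell_{i,y},\qquad p_i(T)=p_i^T .$$
It is bounded by the maximum principle. Put $H_i(t,x,y,u)=\ell_i(t,x,y,u)-p_i(t,x)\varphi(t,x,y,u)$. For $\lambda\in\mathbb R^{n+1}$ write $J_\lambda=\sum_i\lambda_iJ_i$, and similarly $H_\lambda$, $\Phi_\lambda$, $M_\lambda$.

For $v\in L^2(Q)$, let $\xi=\xi[v]$ solve $\partial_t\xi-\Delta\xi+\bar\varphi_y\xi=-\bar\varphi_uv$, $\xi(0)=0$. The first and second variations are the continuous forms
$$Q_1[\lambda]v=\int_Q\bar H_{\lambda,u}v,\qquad Q_2[\lambda](v)=\int_QD^2_{(y,u)}\bar H_\lambda\,(\xi,v)^2+\int_\Omega D^2_{(y,q)}\bar\Phi_\lambda\,\big(\xi(T),\nabla\xi(T)\big)^2 .$$
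Let $e_0,\dots,e_n$ be the canonical basis. We denote by $\mathbf J$, $\mathbf Q_1$, $\mathbf Q_2$ the vectors with components $J_i$, $Q_1[e_i]$, $Q_2[e_i]$. With $\mathcal I_0=\{0\}\cup\{i\in\mathcal I:J_i(\bar u)=0\}$, introduce the mutually dual cones
$$N=\{\nu:\nu_i\ge0\text{ on }\mathcal I_0,\ \nu_i=0\text{ on }\mathcal E\},\qquad N^*=\{\lambda:\lambda_i\ge0\text{ on }\mathcal I_0,\ \lambda_i=0\text{ on }\mathcal I\setminus\mathcal I_0\}.$$
The *critical cone* is
$$\mathcal C=\{v\in L^2(Q):\ v\ge0\text{ where }\bar u=a,\ \ v\le0\text{ where }\bar u=b,\ \ -\mathbf Q_1v\in N\}.$$

The remaining assumptions concern only the relatively open set
$$\Gamma=\{x\in\overline\Omega:\ M_\lambda(x)\text{ has a negative eigenvalue for some }\lambda\in N^*\}.$$

**(A3)** The data, $\bar u$ and the $p_i$ have representatives defined for all $(t,x)\in\overline Q$ such that $a,b,\bar u,p_i$ are continuous at each point of $\{T\}\times\Gamma$, and $\varphi_u,\varphi_{uu},\ell_{i,u},\ell_{i,uu}$ are continuous at each point of $\{T\}\times\Gamma\times\mathbb R^2$. If $d=1$, then $\Gamma\subset\Omega$.

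Let $\Gamma_0=\{x\in\Gamma:a(T,x)<\bar u(T,x)<b(T,x)\}$.

**(A4)** If $x\in\Gamma\setminus\overline{\Gamma_0}$, then $\bar u=a$ a.e. near $(T,x)$, or $\bar u=b$ a.e. near $(T,x)$.

For $x\in\Gamma$, freeze the data at $(T,x)$:
$$U_x=[a-\bar u,\,b-\bar u]\big|_{(T,x)},\qquad W_{\lambda,x}(r)=\delta H_\lambda(\bar u+r)\big|_{(T,x)},\qquad F_x(r)=\delta\varphi(\bar u+r)\big|_{(T,x)} .$$
Define
$$B_\lambda(f)=\int_\Omega M_\lambda\,\mathcal Tf\cdot\mathcal Tf,\qquad B_{\lambda,x}(f)=\int_{\Omega_x}M_\lambda(x)\,\mathcal T_xf\cdot\mathcal T_xf\,d\eta,$$
and the *layer functional*
$$E_{\lambda,x}(r)=\int_{Q_x}W_{\lambda,x}(r)\,ds\,d\eta+\tfrac12B_{\lambda,x}\big(F_x(r)\big),\qquad r\in\mathcal D_x .$$

**Definition 3.2.** For $\alpha\ge0$ consider the conditions
$$\delta H_\lambda(u)\ge\tfrac\alpha2|u-\bar u|^2\qquad\text{for all }u\in[a,b],\text{ a.e. in }Q, \tag{3.2}$$
$$E_{\lambda,x}(r)\ge\tfrac\alpha2\|r\|^2\qquad\text{for all }x\in\Gamma\text{ and all }r\in\mathcal D_x\text{ with values in }U_x. \tag{3.3}$$
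We call (3.3) the *terminal layer condition*. Let $\Lambda$ be the cone of all $\lambda\in N^*$ satisfying (3.2)–(3.3) with $\alpha=0$. Let $\Lambda_\alpha$ be the set of $\lambda\in N^*$ with $\lambda_0=1$ satisfying (3.2)–(3.3). We call $\bar u$ *normal* if $\lambda_0>0$ for every $\lambda\in\Lambda\setminus\{0\}$.

Normality is automatic if $n=0$. It also follows from Robinson's qualification, which says that the vectors $(J_i(\bar u)+Q_1[e_i](u-\bar u)+\nu_i)_{i\ge1}$, with $u\in\mathcal K_0$, $\nu_i=0$ on $\mathcal E$ and $\nu_i\ge0$ on $\mathcal I$, fill a neighbourhood of $0$. Indeed, an element of $\Lambda$ with $\lambda_0=0$ is nonnegative on all these vectors.

### 3.2. Main results

**Theorem 3.3.** *Assume (A1)–(A3), and let $\bar u$ be an $L^1$ local solution of (CP). Then for every $v\in\mathcal C$ there is $\lambda\in\Lambda\setminus\{0\}$ with $Q_2[\lambda](v)\ge0$.*

**Theorem 3.4.** *Assume (A1)–(A4), and let $\bar u$ be normal. The following are equivalent.*

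(i) *$\bar u$ has strong $\alpha$-growth for some $\alpha>0$.*

(ii) *$\bar u$ has $L^1$ $\alpha$-growth for some $\alpha>0$.*

(iii) *There is $\alpha>0$ such that for every $v\in\mathcal C$ some $\lambda\in\Lambda_\alpha$ satisfies $Q_2[\lambda](v)\ge\alpha\|v\|^2$.*

(iv) *$\Lambda_\alpha\ne\emptyset$ for some $\alpha>0$, and for every $v\in\mathcal C\setminus\{0\}$ some $\lambda\in\Lambda_0$ satisfies $Q_2[\lambda](v)>0$.*

*The suprema of the admissible $\alpha$ in (i), (ii) and (iii) coincide. Each of (iii) and (iv) implies (i) without normality.*

If the $\Phi_i$ do not depend on $q$, then (A2) follows from (A1) and $\Gamma=\emptyset$. Thus (A3), (A4) and (3.3) are void, and $\Lambda_0$ is the set of Pontryagin multipliers of [4]. This gives the following.

**Corollary 3.5.** *Assume (A1) and Robinson's qualification, and let the $\Phi_i$ be independent of $q$. If $\bar u$ is a strong local solution, then for each $v\in\mathcal C$ some Pontryagin multiplier satisfies $Q_2[\lambda](v)\ge0$. Strong quadratic growth holds if and only if some Pontryagin multiplier satisfies (3.2) with $\alpha>0$ and, for each $v\in\mathcal C\setminus\{0\}$, some Pontryagin multiplier satisfies $Q_2[\lambda](v)>0$.*

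This answers the two questions of [4, section 3.3]. Likewise, the equivalence of (i) and (iii) contains [4, Theorems 3.5, 3.12 and 3.13].

We next give ways to test (3.3). Let $\mu_\lambda(x)\ge0$ be the negative part of the least eigenvalue of $M_\lambda(x)$.

**Proposition 3.6.** *Assume (A1)–(A3). Let $x\in\Gamma$ and $\alpha\ge0$, and drop the indices from $W_{\lambda,x}$, $F_x$ and $\mu_\lambda(x)$.*

(i) *Condition (3.3) holds at $x$ if*
$$W(r)-\tfrac\mu4F(r)^2\ge\tfrac\alpha2r^2\qquad\text{for all }r\in U_x. \tag{3.4}$$

(ii) *If $\lambda\in\Lambda_\alpha$ and $x\in\overline{\Gamma_0}$, then*
$$W'(0)=0,\qquad W''(0)-\tfrac\mu2F'(0)^2\ge\alpha. \tag{3.5}$$
*If $W$ is quadratic and $F$ is linear, then (3.5) implies (3.3) at $x$.*

(iii) *If $M_\lambda(x)=-\mu I$ with $\mu>0$, then (3.3) holds at $x$ if and only if*
$$\int_{Q_x}\max_{r\in U_x}\Big\{hF(r)-W(r)+\tfrac\alpha2r^2\Big\}\le\frac1\mu\int_{Q_x}h^2\qquad\text{for all }h\in\mathcal H_x .$$

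**Example 3.7.** Let $d\ge2$ and $\mu>0$. Consider
$$\min\ \int_Q(u+u^2)-\frac\mu2\int_\Omega|\nabla y(T)|^2,\qquad \partial_ty-\Delta y=u,\quad y(0)=0,\quad 0\le u\le1,$$
at $\bar u=0$. Here $p_0=0$, $H_0=u+u^2$, $\mathcal C=\{0\}$, $\Gamma=\overline\Omega$, and (A1)–(A4) hold. The two conditions of [4, Theorem 3.5] hold for every $\mu$. So does weak quadratic growth, since (2.2) gives $J_0(u)\ge\|u\|^2$ for $0\le u\le4/\mu$. Put
$$\mu_*=\inf\Big\{\frac{2\int_{Q_x}(r+r^2)}{\|\mathcal T_xr\|^2}:\ x\in\overline\Omega,\ r\in\mathcal D_x,\ 0\le r\le1,\ \mathcal T_xr\ne0\Big\}.$$
This finite number depends only on $d$. In section 5.3 we prove:

- strong quadratic growth holds if and only if $\mu<\mu_*$;
- for $\mu>\mu_*$, $\bar u$ is not even an $L^1$ local solution;
- $\mu_*>8$, whereas (3.4) fails for $\mu>8$.

Thus (3.3) can neither be omitted nor be replaced by (3.4). The equivalence of weak and strong quadratic growth for quadratic Hamiltonians [4, Theorem 3.7] also fails to extend to the present class.

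### 3.3. Remarks on the assumptions

The set $\Gamma$ is empty if $\Phi_i$ is convex in $q$ for $i\in\mathcal I_0$ and affine in $q$ for $i\in\mathcal E$.

If the data are smooth and $\bar u$ is Hölder continuous near $t=T$, Schauder estimates give $\bar y(T)\in C^2(\overline\Omega)$, so (A2) holds. Then $p_i$ is continuous at $(T,x)$ for all $x\in\Omega$, and for those $x\in\partial\Omega$ with $p_i^T(x)=0$.

Under (A3), assumption (A4) holds if some $\lambda\in\Lambda$ has $\bar H_{\lambda,u}(T,\cdot)\ne0$ on $\Gamma\setminus\overline{\Gamma_0}$. It imposes nothing on the interface between the final active and inactive sets. The restriction for $d=1$ is used only to place several boundary perturbations at distinct points. We do not treat vector-valued controls, or data that are merely measurable near $\{T\}\times\Gamma$.

## 4. Second order expansions and the terminal layer

Throughout this section (A1) and (A2) hold. We often use the following fact: multiplication by uniformly bounded functions that converge in measure preserves both weak and strong convergence in $L^2$.

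**Lemma 4.1.** *Let $u_k\in\mathcal K_0$ and $\lambda\in\mathbb R^{n+1}$.*

(i) *If $\|y[u_k]-\bar y\|_\infty\to0$, then $J_\lambda(u_k)-J_\lambda(\bar u)=\int_Q\delta H_\lambda(u_k)+o(1)$.*

(ii) *Suppose that $0<\sigma_k\to0$ and $v_k=(u_k-\bar u)/\sigma_k\rightharpoonup v$ in $L^2(Q)$. Then $f_k=\delta\varphi(u_k)/\sigma_k$ converges weakly to $f=\bar\varphi_uv$, and*
$$\frac{J_\lambda(u_k)-J_\lambda(\bar u)}{\sigma_k^2}=\frac1{\sigma_k^2}\int_Q\delta H_\lambda(u_k)-\frac12\int_Q\bar H_{\lambda,uu}v^2+\frac12Q_2[\lambda](v)+\frac12B_\lambda(f_k-f)+o(1). \tag{4.1}$$

*Proof.* We drop $\lambda$. Let $z_k=y[u_k]-\bar y$, $Z_k=(z_k(T),\nabla z_k(T))$ and $\bar Y=(\bar y(T),\nabla\bar y(T))$. Since $z_k(T)\in H^1_0$, the state and adjoint equations give
$$\int_\Omega D\bar\Phi\,Z_k=\int_\Omega p^Tz_k(T)=-\int_Q\big[\bar H_yz_k+p\,(\varphi(y[u_k],u_k)-\bar\varphi)\big].$$
Taylor's formula therefore yields
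$$\begin{aligned}J(u_k)-J(\bar u)={}&\int_Q\Big[\delta H(u_k)+\delta H_y(u_k)z_k+z_k^2\int_0^1(1-\theta)H_{yy}(\bar y+\theta z_k,u_k)\,d\theta\Big]\\&+\int_\Omega\int_0^1(1-\theta)D^2\Phi(\bar Y+\theta Z_k)(Z_k)^2\,d\theta .\end{aligned} \tag{4.2}$$
In both cases $z_k$ and $Z_k$ tend to zero uniformly. This proves (i).

In case (ii), the mean value formula gives $f_k\rightharpoonup f$ and $\delta H_y(u_k)/\sigma_k\rightharpoonup\bar H_{yu}v$. The function $\xi_k=z_k/\sigma_k$ solves $\partial_t\xi_k-\Delta\xi_k+c_k\xi_k=-f_k$, where the $c_k$ are uniformly bounded and tend to $\bar\varphi_y$ in measure. Hence $\xi_k\rightharpoonup\xi=\xi[v]$ in $\mathcal V^2$, and $(\xi_k,\xi_k(T))\to(\xi,\xi(T))$ strongly in $L^2$. Moreover,
$$\nabla\xi_k(T)=-\mathcal T(f_k+c_k\xi_k)=\nabla\xi(T)-\mathcal T(f_k-f)+o(1)\quad\text{in }L^2(\Omega),$$
with $\mathcal T(f_k-f)\rightharpoonup0$. Dividing (4.2) by $\sigma_k^2$ gives (4.1). ∎

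For $x\in\Omega$ let $\Psi_x(\eta)=x+\eta$. For $x\in\partial\Omega$ let $\Psi_x(\eta)=x+\eta+\gamma(\eta')\mathbf n(x)$, where $\eta'$ is the tangential part of $\eta$ and $\partial\Omega$ is locally the graph of $\gamma$ over its tangent plane. In both cases $\Psi_x$ preserves volume, $D\Psi_x(0)=I$, and $\Psi_x$ maps $\Omega_x$ near $0$ onto $\Omega$ near $x$.

**Lemma 4.2.** *Fix $x\in\overline\Omega$ and $\lambda$. Let $\tilde f\in\mathcal D_x$ vanish outside $\{s<\rho^2,\ |\eta|<\rho\}$. Define $f(T-s,\Psi_x(\eta))=\tilde f(s,\eta)$ on that set, and $f=0$ elsewhere. Then*
$$|B_\lambda(f)-B_{\lambda,x}(\tilde f)|\le\omega(\rho)\|f\|^2,$$
*where $\omega(\rho)\to0$ as $\rho\to0$ and $\omega$ is independent of $\tilde f$.*

*Proof.* Let $\tilde\zeta$ solve the heat equation on $(T-\rho^2,T)\times\Omega_x$ with source $\tilde f(T-t,\cdot)$ and zero initial value. Then $\nabla\tilde\zeta(T)=\mathcal T_x\tilde f$. Put $w=\chi(\eta/\sqrt\rho)\tilde\zeta$, where $\chi$ is a fixed cutoff equal to $1$ on the unit ball.

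By (2.2) with $\tau=\rho^2$, the source $(\partial_t-\Delta)w$ differs from that of $\tilde\zeta$ by $O(\sqrt\rho\|f\|)$ in $L^2$. Thus
$$\|\nabla w(T)-\mathcal T_x\tilde f\|\le C\sqrt\rho\,\|f\| .$$
Also $\|D^2w\|\le C\|f\|$ and $\|\nabla w\|\le C\rho\|f\|$.

On the support of $w$, the change of variables $\Psi_x$ alters the Laplacian by second order terms with coefficients $O(\sqrt\rho)$ and by bounded first order terms. So $w\circ\Psi_x^{-1}$, extended by zero, equals $\zeta[f+e]$ with $\|e\|\le C\sqrt\rho\|f\|$. Consequently
$$\|\mathcal Tf-(\nabla w(T))\circ\Psi_x^{-1}\|\le C\sqrt\rho\,\|f\| .$$
Since $M_\lambda\circ\Psi_x$ tends to $M_\lambda(x)$ uniformly on the support of $w(T)$, the lemma follows. ∎

At a point on the edge of the active set, $U_x$ is one-sided, while nearby points admit small perturbations of either sign. The next lemma handles this.

**Lemma 4.3.** *Assume (A3). Suppose that (3.3) and (3.5) hold at $x\in\Gamma$, and let $0\le\beta<\alpha$. There is $\varepsilon_0>0$ such that $E_{\lambda,x}(r)\ge\frac\beta2\|r\|^2$ for all $r\in\mathcal D_x$ with values in $U_x\cup[-\varepsilon_0,\varepsilon_0]$.*

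*Proof.* We drop the indices. Take $\delta\in(0,1)$, an integer $L\ge1/\delta$, and $\varepsilon_0=\delta^{L+1}$. For some $j\in\{1,\dots,L\}$, the integral of $r^2$ over $\{\delta^{j+1}<|r|\le\delta^j\}$ is at most $\delta\|r\|^2$. Put
$$r_1=r\,1_{\{|r|>\delta^j\}},\qquad r_2=r\,1_{\{|r|\le\delta^{j+1}\}} .$$
Then
$$\|r_1\|_{4/3}\|r_2\|_4\le\big(\delta^{-2j/3}\|r\|^2\big)^{3/4}\big(\delta^{2j+2}\|r\|^2\big)^{1/4}=\sqrt\delta\,\|r\|^2 .$$
Since $|W(r)|\le Cr^2$ and $|F(r)|\le C|r|$, Lemma 2.2(i)–(ii) gives
$$E(r)\ge E(r_1)+E(r_2)-C\sqrt\delta\,\|r\|^2 .$$
The function $r_1$ takes values in $U_x$, so $E(r_1)\ge\frac\alpha2\|r_1\|^2$. By Lemma 2.2(i) and (3.5),
$$E(r_2)\ge\int\big[W(r_2)-\tfrac\mu4F(r_2)^2\big]\ge\big(\tfrac\alpha2-o(1)\big)\|r_2\|^2\qquad(\delta\to0).$$
Finally $\|r_1\|^2+\|r_2\|^2\ge(1-\delta)\|r\|^2$. It remains to take $\delta$ small. ∎

**Proposition 4.4.** *Assume (A3)–(A4). Let $\lambda\in\Lambda_\alpha$ and $0\le\beta<\alpha$. There is $\tau>0$ such that*
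$$\int_Q\delta H_\lambda(u)+\tfrac12B_\lambda(\delta\varphi(u))\ge\tfrac\beta2\|\delta u\|^2 \tag{4.3}$$
*for all $u\in\mathcal K_0$ with $u=\bar u$ outside $Q^\tau$.*

*Proof.* We drop $\lambda$ and fix $\beta<\beta_1<\beta_2<\alpha$.

*Step 1: for each $x\in\overline\Omega$, (4.3) holds with $\beta_1$ if $\delta u$ is supported close enough to $(T,x)$.* If $M(x)$ is positive semidefinite, this follows from (3.2) and Lemma 4.2. Otherwise $x\in\Gamma$.

If $x\in\overline{\Gamma_0}$, then (3.5) holds by Proposition 3.6(ii), whose proof uses nothing from this section. We then let $U'=U_x\cup[-\varepsilon_0,\varepsilon_0]$ be given by Lemma 4.3 for $\beta_2$. If $x\notin\overline{\Gamma_0}$, we let $U'=U_x$. In both cases $E(r)\ge\frac{\beta_2}2\|r\|^2$ for all $r\in\mathcal D_x$ with values in the interval $U'$.

Fix $\varepsilon\in(0,1)$. At a point of $Q$ near $(T,x)$, let $r\in[a-\bar u,b-\bar u]$, and let $\hat r$ be its projection onto $U'$. Almost everywhere in a small enough neighbourhood,
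$$|r-\hat r|\le\varepsilon|r| .$$
Indeed, $|r-\hat r|$ is uniformly small by (A3), and it vanishes unless $|r|$ exceeds a fixed positive number. The latter is clear if $U'$ is a neighbourhood of $0$, and follows from (A4) otherwise.

By (3.2) we have $\bar H_ur\ge0$. After shrinking the neighbourhood, this gives
$$\bar H_ur\ge(1-\varepsilon)W'(0)\hat r .$$
This is immediate if $W'(0)=0$. If $W'(0)\neq0$, use that $\bar H_u/W'(0)\to1$ and that $\hat r$ lies between $0$ and $r$. Taylor's formula and (A3) now yield
$$\delta H(\bar u+r)\ge(1-\varepsilon)W(\hat r)-C\varepsilon r^2,\qquad|\delta\varphi(\bar u+r)-F(\hat r)|\le C\varepsilon|r| .$$
Apply this with $r=\delta u$, and transport $\hat r$ to $Q_x$ as in Lemma 4.2. The left-hand side of (4.3) is then at least
$$(1-\varepsilon)E(\hat r)-C(\varepsilon+\omega(\rho))\|\delta u\|^2\ge\Big[(1-\varepsilon)^3\tfrac{\beta_2}2-C(\varepsilon+\omega(\rho))\Big]\|\delta u\|^2 .$$
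Taking $\varepsilon$ and $\rho$ small proves the claim.

*Step 2: gluing.* By compactness of $\overline\Omega$, there is $\rho>0$ such that (4.3) holds with $\beta_1$ whenever $\delta u$ is supported in $(T-\rho^2,T)\times A$, for any cube $A$ of side $\rho$.

Let $\tau\le\rho^2$, let $\delta u$ be supported in $Q^\tau$, and let $0<\vartheta<1/(2d)$. For a grid of cubes $A_j$ of side $\rho$, let $S$ be the set of points within distance $\vartheta\rho$ of their faces. Averaging over translations of the grid, we find one for which
$$\|1_S\,\delta u\|^2\le2d\vartheta\,\|\delta u\|^2 .$$
Put $u_j=\bar u+1_{A_j\setminus S}\,\delta u\in\mathcal K_0$. By Lemma 2.1(ii), the norm of $\mathcal T\delta\varphi(u_j)$ outside $A_j$ is at most $C_{\vartheta,\rho}\sqrt\tau\|\delta u\|$. The number of cubes meeting $\Omega$ is bounded in terms of $\rho$. Hence
$$\Big|B(\delta\varphi(u))-\sum_jB(\delta\varphi(u_j))\Big|\le\big(C\sqrt\vartheta+C_{\vartheta,\rho}\sqrt\tau\big)\|\delta u\|^2 .$$
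Sum the inequalities for the $u_j$ and use $\delta H\ge0$ on $S$. The left-hand side of (4.3) is at least
$$\Big[(1-2d\vartheta)\tfrac{\beta_1}2-C\sqrt\vartheta-C_{\vartheta,\rho}\sqrt\tau\Big]\|\delta u\|^2 .$$
Choose first $\vartheta$ and then $\tau$ small. ∎

We can now bound the increment of the Lagrangian by one term for the weak limit and one for the mass lost in that limit.

**Theorem 4.5.** *Assume (A1)–(A4), and let $\lambda\in\Lambda_\alpha$ with $\alpha>0$. Suppose that $u_k\in\mathcal K_0$, $0<\sigma_k=\|u_k-\bar u\|\to0$, and $v_k=(u_k-\bar u)/\sigma_k\rightharpoonup v\in\mathcal C$. Then*
$$\liminf_{k\to\infty}\frac{J_\lambda(u_k)-J_\lambda(\bar u)}{\sigma_k^2}\ge\frac12Q_2[\lambda](v)+\frac\alpha2\big(1-\|v\|^2\big). \tag{4.4}$$

*Proof.* We drop $\lambda$. By (3.2), $\bar H_uv\ge0$ a.e. Its integral is $\lambda\cdot\mathbf Q_1v\le0$. Hence $v=0$ a.e. outside $Z=\{\bar H_u=0\}$.

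Fix $\beta\in(0,\alpha)$ and any $\tau$ small enough for Proposition 4.4. Write $g^\tau=1_{Q^\tau}g$, and let $f_k,f$ be as in Lemma 4.1. By Lemma 2.1(i) and weak convergence,
$$B(f_k-f)=B(f_k^\tau-f^\tau)+o(1)=B(f_k^\tau)-B(f^\tau)+o(1).$$
Applying Proposition 4.4 to $\bar u+\sigma_kv_k^\tau$, we get
$$\sigma_k^{-2}\int_{Q^\tau}\delta H(u_k)+\tfrac12B(f_k-f)\ge\tfrac\beta2\|v_k^\tau\|^2-\tfrac12B(f^\tau)+o(1). \tag{4.5}$$

The function $\sigma_k^{-2}\delta H(u_k)-\frac\beta2v_k^2$ is nonnegative. On $Z$ it equals $g_kv_k^2$, and hence $g_k^+v_k^2$, where
$$g_k=\int_0^1(1-\theta)H_{uu}(\bar y,\bar u+\theta\sigma_kv_k)\,d\theta-\tfrac\beta2 .$$
The $g_k$ are uniformly bounded and converge in measure to $g=\frac12(\bar H_{uu}-\beta)$. So $(g_k^+)^{1/2}v_k\rightharpoonup(g^+)^{1/2}v$, and weak lower semicontinuity of the norm on $Z\setminus Q^\tau$ gives
$$\liminf_k\int_{Q\setminus Q^\tau}\Big[\sigma_k^{-2}\delta H(u_k)-\tfrac\beta2v_k^2\Big]\ge\frac12\int_{Q\setminus Q^\tau}(\bar H_{uu}-\beta)v^2. \tag{4.6}$$
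Insert (4.5) and (4.6) into (4.1), and use $\|v_k\|=1$. Letting $\tau\to0$ and then $\beta\to\alpha$ gives (4.4). ∎

## 5. Proofs of the main results

### 5.1. Necessary conditions

Call $v\in L^\infty(Q)$ *radial* if $\bar u+\sigma v\in\mathcal K_0$ for small $\sigma>0$. We use two kinds of *needle vectors* $g\in\mathbb R^{n+1}$, each attached to a *site* in $\overline Q$.

- For rational $\gamma\in[0,1]$, let $G_\gamma=(\delta H_i(a+\gamma(b-a)))_{i}\in L^\infty(Q)^{n+1}$. An *interior* needle vector is $g=G_\gamma(t,x)$, where the site $(t,x)\in Q$ is a Lebesgue point of all the $G_\gamma$.
- A *terminal* needle vector is $g=(E_{e_i,x}(r))_i$, where $x\in\Gamma$ and $r\in\mathcal D_x$ takes values in $U_x$. Its site is $(T,x)$.

A vector $\lambda\in N^*$ belongs to $\Lambda$ if $\lambda\cdot g\ge0$ for all needle vectors $g$.

Every neighbourhood of a needle vector contains needle vectors with infinitely many different sites. For interior vectors this follows from the Lebesgue point property. For a terminal vector, let $x'\to x$ with $x'\ne x$, in $\Gamma\cap\Omega$ if $x\in\Omega$ and in $\Gamma\cap\partial\Omega$ otherwise. The latter is possible because then $d\ge2$. Choose rotations $O'\to I$ with $O'\Omega_{x'}=\Omega_x$, and let $r'(s,\eta)$ be the projection of $r(s,O'\eta)$ onto $U_{x'}$. Then $E_{e_i,x'}(r')\to E_{e_i,x}(r)$ by (A2), (A3) and the rotation invariance of $\Delta$.

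**Lemma 5.1.** *Assume (A1)–(A3). Let $v$ be radial, let $g_1,\dots,g_L$ be needle vectors with distinct sites, and let $R>0$. For small $\sigma>0$ there are controls $u_{\sigma,\theta}\in\mathcal K_0$, continuous in $L^1$ with respect to $\theta\in[0,R]^L$, such that, uniformly in $\theta$, $\|u_{\sigma,\theta}-\bar u\|=O(\sigma)$ and*
$$\mathbf J(u_{\sigma,\theta})=\mathbf J(\bar u)+\sigma\mathbf Q_1v+\sigma^2\Big(\tfrac12\mathbf Q_2(v)+\sum_j\theta_jg_j\Big)+o(\sigma^2). \tag{5.1}$$

*Proof.* If $g_j$ is interior, let $S_j$ be the ball of measure $\theta_j\sigma^2$ centred at its site, and put $u_{\sigma,\theta}=a+\gamma_j(b-a)$ there.

If $g_j$ is terminal, with data $(x_j,r_j)$, fix a bounded cylinder in $Q_{x_j}$ outside which $r_j$ vanishes. Put $\rho_j=(\theta_j\sigma^2)^{1/(d+2)}$, and let $S_j$ be the image of the cylinder under
$$(s,\eta)\mapsto(T-\rho_j^2s,\ \Psi_{x_j}(\rho_j\eta)).$$
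On $S_j$, let $u_{\sigma,\theta}$ be the projection of $\bar u+r_j(s,\eta)$ onto $[a,b]$.

In both cases $S_j=\emptyset$ if $\theta_j=0$. For small $\sigma$ the $S_j$ are disjoint and have measure $O(\sigma^2)$. Outside their union put $u_{\sigma,\theta}=\bar u+\sigma v$. Continuity in $\theta$ follows from the continuity of dilations in $L^1$.

It suffices to prove (5.1) along arbitrary sequences $\sigma\to0$, $\theta=\theta(\sigma)$. Write $u=u_{\sigma,\theta}$. Then $\delta u/\sigma\rightharpoonup v$, so (4.1) applies. On a terminal set $S_j$, assumption (A3) gives, uniformly,
$$\delta H_i(u)=W_{e_i,x_j}(r_j)+o(1),\qquad\delta\varphi(u)=F_{x_j}(r_j)+o(1).$$
Consequently
$$\frac1{\sigma^2}\int_Q\delta H_i(u)=\frac{Q_1[e_i]v}\sigma+\frac12\int_Q\bar H_{i,uu}v^2+\sum_{\text{interior}}\theta_j(g_j)_i+\sum_{\text{terminal}}\theta_j\int_{Q_{x_j}}W_{e_i,x_j}(r_j)+o(1).$$

Next, $\delta\varphi(u)/\sigma-\bar\varphi_uv=\sum_jf^j+o(1)$ in $L^2$, where each $f^j=1_{S_j}\delta\varphi(u)/\sigma$ is bounded in $L^2$ and tends weakly to zero. For interior $j$, $\mathcal Tf^j\to0$ by Lemma 2.1(i). The cross terms between different terminal $j$ tend to zero by Lemma 2.1(ii). Parabolic dilation by $\rho_j$ multiplies $B_{e_i,x_j}$ by $\rho_j^{d+2}$, so Lemma 4.2 gives, for terminal $j$,
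$$B_{e_i}(f^j)=\theta_jB_{e_i,x_j}(F_{x_j}(r_j))+o(1).$$
Substitution in (4.1) yields (5.1). ∎

*Proof of Theorem 3.3.* *Step 1: radial $v\in\mathcal C$.* Let $\mathcal G$ be the convex cone generated by the needle vectors, and let
$$\mathcal A=\tfrac12\mathbf Q_2(v)+\mathcal G+N .$$
We claim that $0\notin\operatorname{int}\mathcal A$.

Otherwise $0$ is interior to a simplex $P$ with vertices in $\mathcal A$. These vertices involve finitely many needle vectors $g_1,\dots,g_L$. After a small perturbation of the $g_j$, and hence of $P$, we may assume that their sites are distinct. Barycentric coordinates give affine maps $\theta:P\to[0,R]^L$ and $\nu:P\to N$ with
$$c=\tfrac12\mathbf Q_2(v)+\sum_j\theta_j(c)g_j+\nu(c)\qquad(c\in P).$$
By Lemma 5.1, the continuous maps
$$\Theta_\sigma(c)=\sigma^{-2}\big[\mathbf J(u_{\sigma,\theta(c)})-\mathbf J(\bar u)-\sigma\mathbf Q_1v\big]+\nu(c)$$
converge uniformly on $P$ to the identity.

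Choose $\varepsilon>0$ with $\{|c|\le2\varepsilon\}\subset P$. For small $\sigma$, the map $c\mapsto c-\Theta_\sigma(c)-\varepsilon e_0$ sends this ball into itself. By Brouwer's theorem, $\Theta_\sigma(c)=-\varepsilon e_0$ for some $c$. The corresponding control $u$ satisfies
$$\mathbf J(u)-\mathbf J(\bar u)+\varepsilon\sigma^2e_0=\sigma\mathbf Q_1v-\sigma^2\nu(c)\in-N .$$
The inactive inequalities hold by continuity. So $u$ is feasible, $J_0(u)<J_0(\bar u)$, and $\|u-\bar u\|_1=O(\sigma)$. This contradiction proves the claim.

Since $\mathcal A$ is convex, some $\lambda\ne0$ is nonnegative on $\mathcal A$. As $\mathcal G$ and $N$ are cones, $\lambda$ is nonnegative on each of them, and $Q_2[\lambda](v)\ge0$. In particular $\lambda\in\Lambda$.

*Step 2: general $v\in\mathcal C$.* The sets $A_k=\{|v|\le k,\ a\le\bar u+v/k\le b\}$ increase and exhaust $Q$ up to a null set. Let $X$ be the space of products $\chi v$, where $\chi\in L^\infty(Q)$ vanishes outside some $A_k$. The finite-dimensional space $\mathbf Q_1X$ is closed, so it contains $\mathbf Q_1v$. Choose a basis $\mathbf Q_1(\chi_lv)$ of it, with $\chi_l$ as above, and write
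$$\mathbf Q_1(v-1_{A_k}v)=\sum_lc_{k,l}\,\mathbf Q_1(\chi_lv),\qquad c_{k,l}\to0 .$$
Put $v^k=(1_{A_k}+\sum_lc_{k,l}\chi_l)v$. For large $k$, the factor in parentheses lies in $[0,2]$ and vanishes outside $A_k$. So $v^k$ is radial and $\mathbf Q_1v^k=\mathbf Q_1v$. Thus $v^k\in\mathcal C$, and $v^k\to v$ in $L^2$.

Step 1 provides $\lambda^k\in\Lambda$ with $|\lambda^k|=1$ and $Q_2[\lambda^k](v^k)\ge0$. Since $\Lambda$ is closed, any cluster point of $(\lambda^k)$ has the required properties. ∎

### 5.2. The characterization

*Proof of Theorem 3.4.* By (3.1), (i) implies (ii) with the same $\alpha$.

Assume (ii). Then $\bar u$ is an $L^1$ local solution of the problem in which $\ell_0$ is replaced by $\ell_0-\frac\alpha2(u-\bar u)^2$. That problem satisfies (A1)–(A3), with the same adjoint states, the same $\Gamma$ and the same $\mathcal C$. For $v\in\mathcal C$, Theorem 3.3 gives $\lambda\in N^*\setminus\{0\}$ that satisfies (3.2)–(3.3) with $\lambda_0\alpha$ in place of $\alpha$, and $Q_2[\lambda](v)\ge\lambda_0\alpha\|v\|^2$. By normality $\lambda_0>0$. Dividing by $\lambda_0$ gives (iii) with the same $\alpha$.

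Since $0\in\mathcal C$ and $\Lambda_\alpha\subset\Lambda_0$, (iii) implies (iv).

For sufficiency, let $\bar\lambda\in\Lambda_\alpha$ with $\alpha>0$, and let $0\le\beta<\alpha$. Suppose that there are feasible $u_k\ne\bar u$ with
$$\|y[u_k]-\bar y\|_\infty\to0,\qquad J_0(u_k)-J_0(\bar u)\le\big(\tfrac\beta2+o(1)\big)\sigma_k^2,\qquad\sigma_k=\|u_k-\bar u\|. \tag{5.2}$$
For every $\lambda\in\Lambda_0$, feasibility gives $J_\lambda(u_k)-J_\lambda(\bar u)\le J_0(u_k)-J_0(\bar u)$. Lemma 4.1(i) and (3.2) for $\bar\lambda$ then give $\frac{\alpha-\beta}2\sigma_k^2\le o(1)$, so $\sigma_k\to0$.

Along a subsequence, $v_k=(u_k-\bar u)/\sigma_k\rightharpoonup v$, with $\|v\|\le1$. The limit $v$ satisfies the sign conditions in the definition of $\mathcal C$. By (4.1),
$$\mathbf J(u_k)-\mathbf J(\bar u)=\sigma_k\mathbf Q_1v_k+O(\sigma_k^2).$$
Feasibility and (5.2) therefore give $v\in\mathcal C$. By Theorem 4.5,
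$$\beta\ge Q_2[\lambda](v)+\alpha'\big(1-\|v\|^2\big)\qquad\text{for all }\alpha'>0\text{ and }\lambda\in\Lambda_{\alpha'}. \tag{5.3}$$

If (iii) holds with constant $\alpha$, then (5.3) gives $\beta\ge\alpha$, a contradiction. So strong $\beta$-growth holds for every $\beta\in[0,\alpha)$. This also proves the assertion about the suprema.

Finally, suppose that (iv) holds and (i) fails. Then (5.2) holds for some sequence with $\beta=0$. Using $\bar\lambda$ in (5.3) shows that $v\ne0$. Choose $\lambda\in\Lambda_0$ with $Q_2[\lambda](v)>0$. The left-hand sides of (3.2)–(3.3) are linear in $\lambda$, so
$$\lambda'=(1-\varepsilon)\lambda+\varepsilon\bar\lambda\in\Lambda_{\varepsilon\alpha}\qquad(0<\varepsilon<1).$$
For small $\varepsilon$ we have $Q_2[\lambda'](v)>0$, which contradicts (5.3). Normality was not used in these two sufficiency arguments. ∎

### 5.3. The criteria and the example

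*Proof of Proposition 3.6.* Part (i) follows from $B_{\lambda,x}(f)\ge-\frac\mu2\|f\|^2$, which holds by Lemma 2.2(i).

For (ii), first let $x\in\Gamma_0\cap\Omega$. By (3.2) and (A3), $W'(0)=0$ and $W''(0)\ge\alpha$. This settles the case $\mu=0$. If $\mu>0$, apply (3.3) to $\varepsilon r$, with $r\in\mathcal D_x$ arbitrary, and let $\varepsilon\to0$. We obtain
$$W''(0)\|r\|^2+F'(0)^2B_{\lambda,x}(r)\ge\alpha\|r\|^2,$$
and Lemma 2.2(iii) gives (3.5). Since $\Gamma_0$ is relatively open in $\overline\Omega$, continuity extends (3.5) to $\Gamma\cap\overline{\Gamma_0}$. For quadratic $W$ and linear $F$, (3.5) implies (3.4).

For (iii), Lemma 2.2(i) gives
$$-\tfrac12B_{\lambda,x}(f)=\tfrac\mu4\|\Pi_xf\|^2=\max_{h\in\mathcal H_x}\Big\{\int hf-\tfrac1\mu\|h\|^2\Big\}.$$
So (3.3) says that $\int[hF(r)-W(r)+\frac\alpha2r^2]\le\frac1\mu\|h\|^2$ for all $h\in\mathcal H_x$ and all admissible $r$. The pointwise maximum over $U_x$ is nonnegative and is attained by a measurable selection. Restricting that selection to bounded sets and using monotone convergence proves the claim. ∎

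*Proof of the assertions in Example 3.7.* Here $E_x(r)=\int(r+r^2)-\frac\mu2\|\mathcal T_xr\|^2$. If $\mu<\mu_*$, then $E_x(r)\ge(1-\mu/\mu_*)\|r\|^2$. Conversely, (3.3) implies $E_x(r)\ge\alpha\|\mathcal T_xr\|^2$, and so $\mu_*\ge\mu+2\alpha$. Theorems 3.3 and 3.4 give the first two assertions.

Inequality (3.4) fails at $r=1$ when $\mu>8$. It remains to prove $\mu_*>8$. Let $r\in\mathcal D_x$ with $0\le r\le1$, and put
$$h=\Pi_xr,\qquad m=\int r,\qquad D=m-\|h\|^2=\int r(1-r)+\|r-h\|^2 .$$
We show that $D\ge cm$ with $c\in(0,1)$ depending only on $d$.

Fix a smooth convex function $G$ that vanishes on $(-\infty,\frac14]$, is affine on $[\frac34,\infty)$, and satisfies $G(1)=1$. The function $s\mapsto\int_{\Omega_x}G(h(s))$ is integrable and has derivative $-\int G''(h)|\nabla h|^2$. With $A=\{\frac14\le h\le\frac34\}$, we get
$$\int_{Q_x}G(h)=\int_{Q_x}s\,G''(h)|\nabla h|^2\le C|A|^{1/2}\,\|\sqrt s\,\nabla h\|_4^2 .$$
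Since $\|\sqrt s\,\nabla h(s)\|_4\le C\|h(s/2)\|_4$, Lemma 2.2(ii) gives $\|\sqrt s\,\nabla h\|_4\le Cm^{1/4}$. On $A$, either $|r-h|\ge\frac18$ or $\frac18\le r\le\frac78$, so $|A|\le CD$. Hence $\int G(h)\le C\sqrt{mD}$.

Furthermore, $r\le G(r)+Cr(1-r)$ and $|G(r)-G(h)|\le C(r+|h|)|r-h|$. Integrating, we obtain $m\le CD+C\sqrt{mD}$, which proves $D\ge cm$.

Thus $2\|\mathcal T_xr\|^2=\|h\|^2\le(1-c)\int r$. We also have $2\|\mathcal T_xr\|^2\le\int r^2$. Together these give $\mu_*\ge4+4/(1-c)>8$. ∎
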